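# A short proof of the dynamical mean-field theory of Langevin regression with power-law kernel spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on Gaussian features with a power-law spectrum is a standard model of neural scaling laws. Kramp, Lindner and Helias derived a dynamical mean-field theory for its Langevin dynamics, in which the eigenmodes are independent Gaussian processes that share a memory kernel and a noise covariance. We give a short, self-contained proof of this result. After a Laplace transform, deleting one mode gives an exact equation for that mode. A scalar identity and one second-moment estimate then identify the kernel and the noise. The bounds are uniform in the number of features and include gradient flow and zero weight decay. For power-law spectra and $P$ samples, they determine the test error to relative accuracy $P^{-1/2}$. The scaling laws and the optimal stopping time follow.

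## 1 Introduction

Kernel spectra of real data sets often decay as power laws. Linear regression with such a spectrum already shows how the test error can scale with data, model size and training time.

Kramp, Lindner and Helias (2026), KLH below, study this model under Langevin training. Their main result, which they do not state as a formal theorem, is that a system of decoupled effective equations becomes exact for many features and samples. They average a path integral over the data, resum the expansion of a determinant, and argue by power counting that a variational Gaussian approximation is exact.

We prove the result directly from the linear equations of motion. Specifically, we

- show that the effective equations have a unique solution, on which the response and the correlation concentrate,
- couple any fixed number of modes to the independent Gaussian processes of the theory,
- and deduce the scaling laws and the optimal stopping time, with error terms.

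The proof rests on four short lemmas. It needs no time discretization, interpolation, deletion of samples or control of extreme eigenvalues, and it imports no theorem on random matrices.

## 2 Related works

Among static approaches, Canatar et al. (2021) computed the stationary error with replicas. Cheng and Montanari (2022) and Misiakiewicz and Saeed (2024) proved dimension-free formulas for ridge regression. The closest rigorous work is Cheng (2026), who controls one and two resolvents along an interpolation path and obtains the risk of gradient flow from Cauchy's formula. That work allows non-Gaussian features. Its main results concern spectra and risks, whereas we also need the law of the modes under Langevin noise.

Among dynamical approaches, Bordelon et al. (2024) and Atanasov et al. (2025) derive related equations by path integrals and diagrams. Closest to ours in spirit is the non-rigorous cavity argument of Bordelon and Pehlevan (2026), which adds first a feature and then a sample. Dandi et al. (2026) formalize the cavity method for first-order algorithms. Celentano et al. (2021), Fan et al. (2025) and Bosch (2026) prove continuous-time theories for nonlinear dynamics by discretizing time. Those proofs are much longer and are set in the proportional limit. In their units a fixed time in our model is a diverging horizon, because the drift matrix has norm of order $P$.

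Several of our tools are borrowed. The equation for the kernel is that of Marchenko and Pastur (1967), and Lemma 3 adapts the usual imaginary-part argument for it (Silverstein and Bai, 1995). Deleting a predictor is a standard device (El Karoui, 2018), as is splitting the spectrum into a head and a tail (Bartlett et al., 2020). Lemma 6 uses the second-moment case of fluctuation averaging (Erdős et al., 2013).

The simplification comes from two observations. A projection and a sign symmetry give all the required moments at once (Lemma 4). The definition of the residual then closes the equations without a second cavity step (Lemma 6).

## 3 Setup

Let $\psi_1,\dots,\psi_P\sim\mathcal N(0,\Lambda)$ be independent, with $\Lambda=\operatorname{diag}(\eta_i)$ and $\eta_1\ge\dots\ge\eta_N>0$. Put $Q=\sum_\mu\psi_\mu\psi_\mu^\top$. Fix a teacher $\bar w\in\mathbb R^N$, an inverse temperature $\beta\in(0,\infty]$ and a weight decay $\lambda\ge0$, which KLH write as $1/(g\beta)$. The discrepancy $v=\bar w-w$ between teacher and student obeys

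$$\partial_tv=-(Q+\lambda)v+\lambda\bar w+\zeta,\qquad v(0)=\bar w,\tag{1}$$

where the $\zeta_i$ are independent white noises of intensity $2/\beta$. The correlation, the response and the test error are

$$C(t,t')=\sum_i\eta_iv_i(t)v_i(t'),\qquad R(t)=-\sum_i\eta_i\big(e^{-t(Q+\lambda)}\big)_{ii},\qquad\mathcal L_{\rm test}(t)=\tfrac12\langle C(t,t)\rangle.\tag{2}$$

Here $\langle\cdot\rangle$ averages over $\zeta$ only. We write $\mathbb E$ for the full expectation and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$.

## 4 Theory

### 4.1 Background

The theory of KLH consists of the following equations, where $*$ is causal convolution. The response functions and the memory kernel solve

$$-(\partial_t+\lambda)G_i=P\eta_i\,K*G_i+\delta,\qquad K=\delta+\bar R*K,\qquad\bar R=\sum_i\eta_iG_i.\tag{3}$$

The effective modes solve

$$(\partial_t+\lambda)u_i+P\eta_i\,K*u_i=\lambda\bar w_i+\xi_i,\qquad u_i(0)=\bar w_i.\tag{4}$$

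The noises $\xi_i$ are independent, centered and Gaussian, with

$$\mathbb E\,\xi_i(t)\xi_i(t')=\tfrac2\beta\delta(t-t')+P\eta_i\,(K*\bar C*K^\top)(t,t'),\qquad\bar C(t,t')=\sum_i\eta_i\,\mathbb E\,u_i(t)u_i(t').\tag{5}$$

We consider solutions for which $G_i$, $K-\delta$ and $\bar C$ are locally bounded.

### 4.2 Exactness of the effective equations

Let $\rho=\lambda+1/t$ and fix a constant $L$. Call $t>0$ *admissible* if

$$\sum_{i>P/2}\eta_i\le L\rho.\tag{6}$$

If $\operatorname{tr}\Lambda$ is bounded, this covers every fixed time horizon, and all times when $\lambda>0$ is fixed. Constants in $\lesssim$ depend only on $L$ unless we say otherwise.

The test error may tend to zero, so we measure errors on its own scale. For a set $I$ of modes let

$$\sigma_I(t)=\Big(\sum_{i\in I}\frac{\eta_i\bar w_i^2\rho^2}{(\rho+P\eta_i)^2}\Big)^{1/2}+\int_{1/t}^\infty\Big(\sum_{i\in I}\frac{\eta_i}{(\lambda+\omega+P\eta_i)^2}\Big)^{1/2}\frac{d\omega}{\sqrt{\beta\omega}}.\tag{7}$$

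The two terms measure the bias and the thermal noise. Write $\sigma$ when $I$ contains all modes. Let $\vartheta$ be the integral in (7) with the sum replaced by the maximum over all modes. Primes denote evaluation at $t'$.

**Theorem 1.** *Equations (3)–(5) have a unique solution. There is an absolute constant $P_0$ such that the following holds for $P\ge P_0$, all $N$ and all admissible $t,t'$.*

*(a) Response and mean. For every $i$,*

$$\big\|\big(e^{-t(Q+\lambda)}\big)_{ii}+G_i(t)\big\|\lesssim\frac{P^{-1/2}}{t(\rho+P\eta_i)},\qquad|\mathbb Ev_i(t)-\mathbb Eu_i(t)|\lesssim\frac{P^{-1/2}\rho\,|\bar w_i|}{\rho+P\eta_i}.$$

*Summing the first bound with weights $\eta_i$ bounds $\|R(t)-\bar R(t)\|$.*

*(b) Correlation.*

$$\|\langle C(t,t')\rangle-\bar C(t,t')\|\lesssim P^{-1/2}\sigma\sigma',\qquad\|C(t,t')-\bar C(t,t')\|\lesssim P^{-1/2}\sigma\sigma'+\vartheta\sigma'+\sigma\vartheta'.$$

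*(c) Independent Gaussian modes. Let $I$ be a set of modes and $T$ a finite set of admissible times. Put $\varepsilon=P^{-1/2}+\max_{t\in T}(\sigma_I+\vartheta)/\sigma$. Then $v$ and $u$ can be coupled so that*

$$\|v_i(t)-u_i(t)\|\lesssim\sqrt\varepsilon\;\frac{\sqrt{P\eta_i}\,\sigma}{\rho+P\eta_i}\qquad(i\in I,\ t\in T),$$

*with a constant that also depends on $|I|$ and $|T|$.*

The factor after $\sqrt\varepsilon$ is the scale of the fluctuations that the data induce in mode $i$. We exclude the trivial case $\sigma=0$, where $v=u=0$.

The proof is in Appendices A–D. At a fixed Laplace frequency, each rescaled mode satisfies an exact equation

$$(a_i+q_i)\,x_i=f_i-h_i.$$

Here $a_i$ represents $\partial_t+\lambda$, $f_i$ is the source, and $h_i$ is exactly Gaussian given the other features. This equation becomes (4) once we show that $q_i$ is close to the transform of $K$ and identify the covariance of $h_i$.

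### 4.3 Self-averaging of the generalization error

Take $\eta_i=i^{-1-\alpha}$ with $\alpha>0$, and $\bar w_i^2=1$. By the sign symmetry of the features, this gives the same expected test error as the standard Gaussian teacher of KLH. Let $D=(Pt)^{1/(1+\alpha)}$ be the number of modes learned by time $t$.

Assume that $1\le D\le\min(N,P)$ and that $\lambda t$ is bounded. Here, in Section 5 and in Appendix E, constants may depend on this bound and on $\alpha$. Appendix E shows that $t$ is admissible and that

$$\mathbb E\mathcal L_{\rm test}\asymp\sigma^2\asymp D^{-\alpha}(1+t/\beta),\qquad\frac{\sigma_{\{i\}}+\vartheta}{\sigma}\lesssim\frac{\log(2D)}{\sqrt D}.\tag{8}$$

The test error on a single data set therefore equals $\frac12\bar C(t,t)$ up to a relative error of order $P^{-1/2}$. Any fixed number of modes decouple as $D\to\infty$. Both statements hold at fixed times as $N,P\to\infty$. They also hold up to $t\asymp P^\alpha$, where the memory kernel matters at leading order.

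## 5 Neural scaling laws

### 5.1 Bias and variance error

Let $\nu=\alpha/(1+\alpha)$, $\mathcal L_{\rm bias}=\frac12\sum_i\eta_i(\mathbb Ev_i)^2$ and $\mathcal L_{\rm var}=\mathbb E\mathcal L_{\rm test}-\mathcal L_{\rm bias}$.

**Corollary 2.** *In the setting of Section 4.3,*

$$\mathcal L_{\rm bias}=\frac{\Gamma(\nu)}{2(1+\alpha)}(2Pt)^{-\nu}-\frac{N^{-\alpha}}{2\alpha}+O(\Delta),\qquad\mathcal L_{\rm var}=\frac t\beta\Big[\Gamma(\nu)(2Pt)^{-\nu}-\frac{N^{-\alpha}}\alpha\Big]+O(\Delta),$$

*where $\Delta=\sigma^2\big[P^{-1/2}+D/P+1/D+\lambda t+(D/N)^{1+2\alpha}\big]$.*

The proof is in Appendix E.

### 5.2 Early stopping

Fix $\beta<\infty$ and let $P\to\infty$, $N^{1+\alpha}/P\to\infty$ and $\lambda\to0$. By Corollary 2,

$$P^\nu\,\mathbb E\mathcal L_{\rm test}(t)\to\tfrac12\Gamma(\nu)(2t)^{-\nu}\,(1-\nu+2t/\beta)$$

locally uniformly in $t>0$. The limit has its unique minimum at

$$t^*=\frac\beta2\,\frac\alpha{1+\alpha}.$$

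On any compact interval of positive times that contains $t^*$, the optimal stopping time therefore converges to $t^*$. The optimal error is asymptotic to $\frac12\Gamma(\nu)(\nu\beta P)^{-\nu}$. These are the values found by KLH.

The finite-$N$ term at $t^*$ is $-(1+\nu)N^{-\alpha}/(2\alpha)$. The explicit constant in their appendix lacks the factor $1+\nu$, because it omits the thermal contribution to this term.

## 6 Discussion

The small parameter of the theory is $P^{-1/2}$, and a large $N$ alone does not suffice. For example, the random part of the initial slope of $R$ is $\operatorname{tr}\Lambda Q$, which has mean $P\sum_i\eta_i^2$ and variance $2P\sum_i\eta_i^4$. For a power law its relative fluctuation is of order $P^{-1/2}$, however large $N$ is.

For fixed $\lambda>0$ the bounds are uniform in time, so they also reach the stationary state. We make no claim about power-law spectra when both $\lambda\ll P^{-\alpha}$ and $t\gg P^\alpha$. That regime lies outside the fixed-parameter limit of KLH.

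## Impact statement

This work gives a proof for an existing theoretical model. We foresee no direct societal consequences.

# Appendix

## A The memory kernel

Let $S=\{z\ne0:|\arg z|\le3\pi/4\}$, and let $V_z$ be the closed convex cone spanned by $1$ and $z$. For $z\in S$ this cone has opening at most $3\pi/4$, so

$$|b_1+b_2|\ge|b_1|/\sqrt2,\qquad\Big|\sum_jb_j\Big|\gtrsim\sum_j|b_j|\qquad(b_j\in V_z).\tag{9}$$

The transform of $K$ will be the solution $k=k(z)\in V_z$ of

$$\frac1k=1+\frac1P\sum_id_i,\qquad d_i=\frac1{a_i+k},\qquad a_i=\frac z{P\eta_i}.\tag{10}$$

To construct it, iterate (10) from $k=1$ on $\mathbb C\setminus(-\infty,0]$. Inversion exchanges $V_z$ and $V_{\bar z}$, so the iterates stay in $V_z$ and are holomorphic and locally uniformly bounded. For $z>0$ they decrease. By Vitali's theorem they converge to a holomorphic solution. On $S$, (9) bounds $|k|$, $|kd_i|$ and $|a_id_i|$ by $\sqrt2$.

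In the rest of Appendices A–C we assume

$$z\in S,\qquad\frac1P\sum_{i>P/2}\frac1{|a_i|}\le\sqrt2L.\tag{11}$$

Primes refer to a second such point $z'$. Splitting $1=k+\frac1P\sum_ikd_i$ at $i=P/2$ gives $1\le|k|+1/\sqrt2+2L|k|$. With $\ell_i=1/(1+|a_i|)$, it follows that

$$|k|\asymp1,\qquad|d_i|\lesssim\ell_i,\qquad\sum_i\ell_i\lesssim P.$$

**Lemma 3.** *Let $\gamma=\frac{kk'}P\sum_id_id_i'$ and $\Phi(m)=m+\frac1P\sum_i\frac m{a_i+m}$. Then $1-|\gamma|\gtrsim1$. If $m\in V_z$ and $|m|\le\sqrt2$, then $|m-k|\lesssim|\Phi(m)-1|$.*

*Proof.* Put $\theta_i(m)=m/(a_i+m)$ and $\Theta(m)=\frac1P\sum_i|\theta_i(m)|^2$. Since $\theta_i-|\theta_i|^2=m\bar a_i/|a_i+m|^2$,

$$\Phi(m)-\Theta(m)=m(1+b\bar z)\quad\text{for some }b\ge0.$$

The two factors lie in $V_z$ and $V_{\bar z}$. Their product thus lies in $S\cup\{0\}$ and has modulus at least $|m|/\sqrt2$.

For $m=k$ we have $\Phi(k)=1$, so the product is real and hence positive. This gives $1-\Theta(k)\ge2c$ for some $c=c(L)>0$. The bound on $\gamma$ follows by Cauchy–Schwarz.

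For general $m$ let $e=\Phi(m)-1$. The real number $1-\Theta(m)$ is within $|e|$ of $S\cup\{0\}$, so it is at least $-\sqrt2|e|$. Expanding $k\Phi(m)-m\Phi(k)$ gives

$$(m-k)\Big(1-\frac1P\sum_i\theta_i(m)\theta_i(k)\Big)=ke.$$

The bracket has modulus at least $1-\frac12\Theta(m)-\frac12\Theta(k)\ge c-|e|$. This proves the claim when $|e|\le c/2$. Otherwise it follows from $|m-k|\le2\sqrt2$. ∎

## B Deleting one mode

The vectors $g_i=(\psi_{\mu i})_{\mu\le P}/\sqrt{P\eta_i}$ are independent with law $\mathcal N(0,\mathbb I/P)$. We write $x\cdot x'$ for the bilinear product and $|x|$ for the Hermitian norm. For a deterministic source $f\in\mathbb C^N$, consider

$$a_ix_i+g_i\cdot y=f_i,\qquad y=\sum_ig_ix_i.\tag{12}$$

The solution is $x=P\Lambda^{1/2}(z+Q)^{-1}\Lambda^{1/2}f$, and $y$ is the training residual. A superscript $(I)$ refers to the system with the modes in $I$ deleted. Define

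$$B^{(I)}=\Big(\mathbb I+\sum_{j\notin I}\frac{g_jg_j^\top}{a_j}\Big)^{-1},\qquad q_i=g_i\cdot B^{(i)}g_i,\qquad h_i=g_i\cdot y^{(i)}.$$

Each $B^{(I)}$ has a real orthonormal eigenbasis and eigenvalues $z/(z+\mu)$ with $\mu\ge0$. These lie in $V_z$ and have modulus at most $\sqrt2$.

Eliminating the $x_j$ with $j\notin I$ from (12) gives the first identity below. The case $I=\{i\}$ then gives the second:

$$y=y^{(I)}+B^{(I)}\sum_{i\in I}g_ix_i,\qquad x_i=\frac{f_i-h_i}{a_i+q_i}.\tag{13}$$

For deterministic $b$, write $Z\prec b$ if for every $r$ we have $(\mathbb E|Z|^r)^{1/r}\le c(r,L)\,b$ once $P\ge P_0(r)$. Such bounds can be summed and multiplied, by the Minkowski and Hölder inequalities. Only finitely many $r$ are needed in the end. We have $g_i\prec1$. If $Y\prec b$ is independent of $g_i$, then $g_i\cdot Y\prec b/\sqrt P$.

Set

$$s^2=\sum_i\ell_i^2|f_i|^2,\qquad\tau_i=\ell_i\big(|f_i|+s/\sqrt P\big),\qquad\text{so that}\quad\sum_i\tau_i^2\lesssim s^2.$$

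**Lemma 4.** *We have*

$$(a_i+q_i)^{-1}\prec\ell_i,\qquad y\prec s,\qquad x_i\prec\tau_i,\qquad y-y^{(I)}\prec\sum_{i\in I}\tau_i.$$

*The same bounds hold after deleting any set of modes.*

*Proof.* By (9), $|q_i|\gtrsim g_i\cdot A^{-1}g_i$, where $A=\mathbb I+\sum_{j\ne i}g_jg_j^\top/|a_j|$. Let $\Pi$ project onto the orthogonal complement of $\{g_j:j\le P/2,\ j\ne i\}$, and put $e=\Pi g_i/|\Pi g_i|$. By Cauchy–Schwarz,

$$|\Pi g_i|^2=(g_i\cdot e)^2\le(g_i\cdot A^{-1}g_i)\Big(1+\sum_{j>P/2,\ j\ne i}\frac{(g_j\cdot e)^2}{|a_j|}\Big).$$

The last factor is $\prec1$ by (11), because $e$ is independent of the $g_j$ in the sum. The variable $P|\Pi g_i|^2$ is chi-squared with at least $P/2$ degrees of freedom, so $|\Pi g_i|^{-2}\prec1$. Hence $1/q_i\prec1$, and (9) gives the first bound.

By linearity in $f$ and (13),

$$y=\sum_j\frac{f_j}{a_j+q_j}\,B^{(j)}g_j.$$

Replacing $g_j$ by $-g_j$ flips the $j$-th term and fixes the others. We may therefore insert independent random signs without changing the law of $y$. The $j$-th term is $\prec\ell_j|f_j|$, so Khintchine's inequality gives $y\prec s$.

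Both arguments apply unchanged after deleting modes. In particular $y^{(i)}\prec s$, so $h_i\prec s/\sqrt P$. The last two bounds now follow from (13). ∎

**Lemma 5.** *We have $q_i-k\prec P^{-1/2}$. Consequently, with $\tilde x_i=d_i(f_i-h_i)$,*

$$(a_i+q_i)^{-1}-d_i\prec P^{-1/2}\ell_i^2,\qquad x_i-\tilde x_i\prec P^{-1/2}\ell_i\tau_i.\tag{14}$$

*Proof.* Let $B=B^{(\emptyset)}$ and $m=\frac1P\operatorname{tr}B$. In the eigenbasis of $B^{(i)}$, the difference $q_i-\frac1P\operatorname{tr}B^{(i)}$ is an average of $P$ conditionally independent centered variables with bounded moments. It is therefore $\prec P^{-1/2}$. The rank-one formula

$$B=B^{(i)}-\frac{B^{(i)}g_ig_i^\top B^{(i)}}{a_i+q_i}$$

and Lemma 4 give $\operatorname{tr}B-\operatorname{tr}B^{(i)}\prec1$. Thus $q_i-m\prec P^{-1/2}$.

The same formula gives $g_i\cdot Bg_i=a_iq_i/(a_i+q_i)$. The identity $\operatorname{tr}(BB^{-1})=P$ therefore reads $1=m+\frac1P\sum_iq_i/(a_i+q_i)$. Hence

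$$\Phi(m)-1=\frac1P\sum_i\frac{a_i}{a_i+m}\,\frac{m-q_i}{a_i+q_i}\prec P^{-3/2}\sum_i\ell_i\lesssim P^{-1/2}.$$

Lemma 3, applied to each realization of $m$, gives $m-k\prec P^{-1/2}$. Finally, (14) follows from $(a_i+q_i)^{-1}-d_i=d_i(k-q_i)/(a_i+q_i)$. ∎

## C Identification of the effective noise

**Lemma 6.** *For two systems $(z,f)$ and $(z',f')$, put $\hat c=(1-\gamma)^{-1}\sum_id_id_i'f_if_i'$. Then*

$$\|x\cdot x'-\hat c\|+\|y\cdot y'-kk'\hat c\|\lesssim P^{-1/2}ss'.$$

*Proof.* By homogeneity take $s=s'=1$. Put $\bar\tau_i=\tau_i+\tau_i'$. Then $\sum_i\bar\tau_i^2\lesssim1$ and $\ell_i,\ell_i'\le\sqrt P\,\bar\tau_i$. If $\mathbb E_i$ denotes the average over $g_i$, then

$$\mathbb E_ih_i=0,\qquad\mathbb E_ih_ih_i'=y^{(i)}\cdot y'^{(i)}/P.$$

*Averaging.* Let either $F_i=\tilde x_i\tilde x_i'$ for all $i$, or $F_i=h_i\tilde x_i'$ for all $i$. In both cases $Z_i=F_i-\mathbb E_iF_i$ is a linear combination of

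$$h_i,\qquad h_i',\qquad\sqrt P\,(h_ih_i'-\mathbb E_ih_ih_i'),$$

with deterministic coefficients of size $O(\bar\tau_i)$. Hence $Z_i\prec\bar\tau_i/\sqrt P$.

For $j\ne i$, define $Z_i^{(j)}$ by replacing $y^{(i)},y'^{(i)}$ with $y^{(ij)},y'^{(ij)}$ throughout. These changes are independent of $g_i$, and they are $\prec\bar\tau_j$ by Lemma 4. Thus $Z_i-Z_i^{(j)}\prec\bar\tau_i\bar\tau_j/\sqrt P$.

The variable $Z_i^{(j)}$ does not depend on $g_j$, and $\mathbb E_iZ_i=\mathbb E_iZ_i^{(j)}=0$. Therefore

$$\Big\|\sum_iZ_i\Big\|^2=\sum_i\|Z_i\|^2+\sum_{i\ne j}\mathbb E\,\big(Z_i-Z_i^{(j)}\big)\overline{\big(Z_j-Z_j^{(i)}\big)}\lesssim\frac1P.$$

*Closing the equations.* Write $\simeq$ for equality up to $O(P^{-1/2})$ in the norm $\|\cdot\|$. We have shown that $\sum_iF_i\simeq\sum_i\mathbb E_iF_i$. Replace $\tilde x,\tilde x'$ by $x,x'$ on the left, and $y^{(i)}\cdot y'^{(i)}$ by $y\cdot y'$ on the right. By (14) and Lemma 4, the $i$-th terms change by $\prec P^{-1/2}\bar\tau_i^2$. The two choices of $F_i$ thus give

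$$x\cdot x'\simeq\sum_id_id_i'f_if_i'+\frac{y\cdot y'}P\sum_id_id_i',\qquad\sum_ih_ix_i'\simeq-\frac{y\cdot y'}P\sum_id_i'.\tag{15}$$

Now use $y'=\sum_ig_ix_i'$ and $g_i\cdot y=h_i+q_ix_i$. With (10), (15) and Lemma 5,

$$y\cdot y'=\sum_i(h_i+q_ix_i)x_i'\simeq\Big(1-\frac1{k'}\Big)\,y\cdot y'+k\,x\cdot x'.$$

So $y\cdot y'\simeq kk'\,x\cdot x'$. The first relation in (15) becomes $(1-\gamma)\,x\cdot x'\simeq\sum_id_id_i'f_if_i'$, and Lemma 3 lets us divide by $1-\gamma$. ∎

## D Effective equation of motion: proof of Theorem 1

### D.1 Laplace inversion

Let $\mathcal C_t$ be the upward contour $p=1/t+(\omega-1/t)e^{\pm3\pi\mathrm i/4}$, $\omega\ge1/t$. Write $\oint_t=\frac1{2\pi\mathrm i}\int_{\mathcal C_t}dp$ and $z=p+\lambda$. On this contour,

$$|p|\asymp\omega,\qquad|z|\asymp\lambda+\omega,\qquad|z|\ge\rho/\sqrt2,\qquad|e^{pr}|\lesssim e^{-r\omega/2}\quad(0\le r\le t).$$

In particular, (11) holds when $t$ is admissible.

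We use the standard inversion theorem in a sector (Arendt et al., 2011, Theorem 2.6.1 and its proof). Suppose that $F$ is holomorphic off $(-\infty,0]$ and $pF(p)$ is bounded on $S$. Then $F$ is the Laplace transform of a bounded continuous function $\phi$, and $\phi(r)=\oint_te^{pr}F(p)$ for all $r,t>0$.

Choose the source

$$f_i=\frac1{P\sqrt{\eta_i}}\Big(\bar w_i\,\frac zp\,e^{pt}+\int_0^te^{p(t-r)}\zeta_i(r)\,dr\Big).$$

Since $z/p=1+\lambda/p$, inversion and the stochastic Fubini theorem give

$$\oint_tFf_i=\frac1{P\sqrt{\eta_i}}\,\big[\phi*(\bar w_i\delta+\lambda\bar w_i+\zeta_i)\big](t).\tag{16}$$

The integral converges absolutely because $\|Ff_i\|=O(|p|^{-3/2})$. Applying (16) to the entries of $(z+Q)^{-1}$ shows that the solution of (1) is

$$\sqrt{\eta_i}\,v_i(t)=\oint_tx_i.$$

The $f_i$ are independent and Gaussian, with

$$|\langle\ell_if_i\rangle|\lesssim\frac{\sqrt{\eta_i}\,|\bar w_i|\,\rho}{\rho+P\eta_i}\,te^{-t\omega/2},\qquad\operatorname{Var}(\ell_if_i)\lesssim\frac{\eta_i}{\beta\omega(\lambda+\omega+P\eta_i)^2}.\tag{17}$$

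Hence $s_I=(\sum_{i\in I}\ell_i^2|f_i|^2)^{1/2}$ satisfies $\int_{\mathcal C_t}\|s_I\|\,|dp|\lesssim\sigma_I$. The same holds for its $L^4$ norm, since $s_I$ is the norm of a Gaussian vector. Below we apply Lemmas 4–6 conditionally on $\zeta$.

### D.2 Solution of the effective equations

By (10), the transforms $\hat G_i=-d_i/(P\eta_i)$ and $\hat K=k$ solve (3). They can be inverted because $pd_i$ and $p(k-1)$ are bounded on $S$. In integrated form, (3) is a Volterra system for $G_i$ and $K-\delta$, so Grönwall's inequality gives uniqueness.

Take $\zeta_i$ as the white part of $\xi_i$. By (16), the solution of (4) is

$$\sqrt{\eta_i}\,u_i(t)=\oint_td_if_i+n_i(t).\tag{18}$$

The $n_i$ are centered Gaussian processes, independent of each other and of $\zeta$. Their covariances are $\frac1P\kappa_i*\bar C*\kappa_i^\top$, where $\kappa_i=-P\eta_iG_i*K$ has transform $kd_i$. Thus (5) becomes

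$$\bar C=\oint_t\oint_{t'}\sum_id_id_i'\langle f_if_i'\rangle+\frac1P\sum_i\kappa_i*\bar C*\kappa_i^\top.$$

This is a linear Volterra equation with bounded kernels. Its unique locally bounded solution is its Neumann series. Every term of the series is a covariance, so the $n_i$ exist.

By (16), each step of the series multiplies the integrand by $\gamma$. At admissible times, Lemma 3 lets us sum under the integrals:

$$\bar C(t,t')=\oint_t\oint_{t'}\langle\hat c\rangle,\qquad\mathbb E\,n_i(t)n_i(t')=\frac1P\oint_t\oint_{t'}d_id_i'\,kk'\langle\hat c\rangle.\tag{19}$$

### D.3 Response and mean

Taking $f$ to be the $i$-th basis vector in (13) gives $P\eta_i[(z+Q)^{-1}]_{ii}=(a_i+q_i)^{-1}$. By (14),

$$[(z+Q)^{-1}]_{ii}+\hat G_i\prec\frac{P^{-1/2}}{\rho+P\eta_i}.$$

Integrating against $e^{pt}$ proves the first bound in (a).

The ratio $h_i/(a_i+q_i)$ is odd in $g_i$, so $\mathbb Ex_i=\langle f_i\rangle\,\mathbb E(a_i+q_i)^{-1}$. The second bound follows from (14), (17) and (18).

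### D.4 Correlation

We have $C(t,t')=\oint_t\oint_{t'}x\cdot x'$. Lemma 6 therefore gives

$$\Big\|C(t,t')-\oint_t\oint_{t'}\hat c\,\Big\|\lesssim P^{-1/2}\sigma\sigma'.$$

Averaging over $\zeta$ and using (19) proves the first bound in (b).

The quantity $\hat c$ is a sum of independent products of Gaussian variables. For jointly Gaussian $U,U'$ we have $\operatorname{Var}(UU')\lesssim\|U'\|^2\operatorname{Var}U+\|U\|^2\operatorname{Var}U'$. Bounding each variance in (17) by the largest one gives

$$\int_{\mathcal C_t}\int_{\mathcal C_{t'}}\|\hat c-\langle\hat c\rangle\|\,|dp|\,|dp'|\lesssim\vartheta\sigma'+\sigma\vartheta'.\tag{20}$$

This proves the second bound.

### D.5 Independent Gaussian modes

For $i\in I$, the vector $y^{(i)}-y^{(I)}$ is independent of $g_i$. By Lemma 4, both it and $y-y^{(I)}$ are $\prec s_I+s/\sqrt P$. Together with (14), this gives

$$x_i-d_i\big(f_i-g_i\cdot y^{(I)}\big)\prec P^{-1/2}\ell_i\big(s_I+s/\sqrt P\big).$$

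Put $b_i(t)=\sqrt P\,\eta_i\sigma/(\rho+P\eta_i)$ and $Y_i(t)=-\oint_td_iy^{(I)}$. The vector $Y_i(t)$ is real by conjugation symmetry. Integration yields

$$\Big\|\sqrt{\eta_i}\,v_i(t)-\oint_td_if_i-g_i\cdot Y_i(t)\Big\|\lesssim\varepsilon\,b_i(t).\tag{21}$$

Condition on $\zeta$ and on the $g_j$ with $j\notin I$. The vectors $(g_i\cdot Y_i(t)/b_i(t))_{t\in T}$, $i\in I$, are then independent, centered and Gaussian. Their covariance matrices are

$$\Sigma_i(t,t')=\frac1{P\,b_i(t)b_i(t')}\oint_t\oint_{t'}d_id_i'\;y^{(I)}\cdot y'^{(I)}.$$

Replace $y^{(I)}\cdot y'^{(I)}$ successively by $y\cdot y'$, by $kk'\hat c$ and by $kk'\langle\hat c\rangle$. By Lemma 4, Lemma 6 and (20), each step changes $\Sigma_i$ by $O(\varepsilon)$ in mean. By (19), the result is the covariance matrix $\bar\Sigma_i$ of $(n_i(t)/b_i(t))_{t\in T}$.

On an enlarged probability space, write the conditional Gaussian vectors as $\Sigma_i^{1/2}X_i$. Here the $X_i$ are standard Gaussian, independent of each other and of the conditioning. Realize $(n_i(t)/b_i(t))_{t\in T}$ as $\bar\Sigma_i^{1/2}X_i$.

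Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_{\rm op}^2\le\|A-B\|_{\rm op}$ (Bhatia, 1997, Theorem X.1.1). Hence

$$\|g_i\cdot Y_i(t)-n_i(t)\|\lesssim\sqrt\varepsilon\,b_i(t).$$

Since $\varepsilon\le3$, comparing (18) with (21) proves (c). ∎

## E Derivation of the scaling laws

### E.1 Error scales

We have $\sum_{i>P/2}\eta_i\lesssim P^{-\alpha}\le1/t$, so $t$ is admissible. Comparison with an integral gives

$$\sum_i\frac{P\eta_i}{\omega+P\eta_i}\lesssim(P/\omega)^{1-\nu},\qquad\sum_i\frac{\eta_i}{(\omega+P\eta_i)^2}\lesssim P^{-\nu}\omega^{\nu-2}.\tag{22}$$

Inserting this in (7) gives $\sigma^2\lesssim D^{-\alpha}(1+t/\beta)$. By (19) and Theorem 1(b), $\mathbb E\mathcal L_{\rm test}\lesssim\sigma^2$.

For the reverse bound, $\mathbb Ee^{-rQ}$ is diagonal by sign symmetry, and $\mathbb E(e^{-rQ})_{ii}\ge e^{-rP\eta_i}$ by Jensen's inequality. Each mode with $D/2\le i\le D$ therefore has $\mathbb Ev_i(t)^2\gtrsim1+t/\beta$. Summing over these modes gives $\mathbb E\mathcal L_{\rm test}\gtrsim D^{-\alpha}(1+t/\beta)$.

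Finally, $\eta_i/(\omega+P\eta_i)^2\le1/(\omega(\omega+P))$. Hence $(\sigma_{\{i\}}+\vartheta)^2\lesssim(1+t/\beta)\log^2(2D)/(Pt)$, which completes the proof of (8).

### E.2 Proof of Corollary 2

By (10) and (22), both $k-1$ and $\gamma$ are $O(D/P)$ on $\mathcal C_t$. Also $z/p=1+O(\lambda t)$. Setting $k=1$, $\gamma=0$ and $\lambda=0$ in (18) and (19) therefore changes the effective bias and $\bar C(t,t)$ by $O(\sigma^2(D/P+\lambda t))$.

By (16), the resulting expressions belong to independent Ornstein–Uhlenbeck processes with rates $P\eta_i$. Theorem 1(a) and (b) thus give

$$\mathcal L_{\rm bias}=\frac12\sum_{i\le N}\eta_ie^{-2Pt\eta_i}+O(\Delta),\qquad\mathcal L_{\rm var}=\frac1{2\beta P}\sum_{i\le N}\big(1-e^{-2Pt\eta_i}\big)+O(\Delta).$$

As in KLH, we evaluate these sums by integrals. Including the prefactors, the summands have total variation $O(\sigma^2/D)$ as functions of $i\in(0,\infty)$. We may therefore replace each sum by $\int_0^N$. With $b=2Pt$,

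$$\int_0^\infty x^{-1-\alpha}e^{-bx^{-1-\alpha}}dx=\frac{\Gamma(\nu)\,b^{-\nu}}{1+\alpha},\qquad\int_0^\infty\big(1-e^{-bx^{-1-\alpha}}\big)dx=\Gamma(\nu)\,b^{1-\nu}.$$

The contributions from $x>N$ are $N^{-\alpha}/\alpha$ and $bN^{-\alpha}/\alpha$, each with relative error $O((D/N)^{1+\alpha})$. Subtracting them proves the corollary. ∎
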